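# A direct proof of the coderivative rule for a second-order cone constrained variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Wang and Sun obtained an exact formula for the Mordukhovich coderivative of the solution mapping of a second-order cone constrained variational inequality. It holds for continuously differentiable data under Slater's condition, calmness of the perturbed KKT system, constraint nondegeneracy and strict complementarity. We give a short proof under the same assumptions, using only first-order Taylor expansion and elementary convex analysis. We also recover the resulting necessary optimality condition for a bilevel program, and show by an example that it is not sufficient under the hypotheses stated by those authors.

**MSC:** 90C33; 90C46; 49J53

**Keywords:** coderivative; second-order cone; parametric variational inequality; calmness; bilevel programming

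## 1 Introduction

Consider the bilevel program

$$\min f(x,y)\quad\text{s.t.}\quad y\in S(x),\tag{1}$$

in which $S(x)$ is the set of minimizers of the lower level problem

$$\min_y\ \psi(x,y)\quad\text{s.t.}\quad y\in\Omega(x):=\{y\in\mathbb R^m: A(x)y+b\in\mathcal K\}.\tag{2}$$

Here $f,\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $A:\mathbb R^n\to\mathbb R^{p\times m}$ are $C^1$, $\psi(x,\cdot)$ is convex, $b\in\mathbb R^p$, and

$$\mathcal K:=\{(z_0,z_1)\in\mathbb R\times\mathbb R^{p-1}: z_0\ge\|z_1\|\}$$

is the second-order cone, understood as $\mathbb R_+$ when $p=1$. With $F=\nabla_y\psi$, convexity gives

$$S(x)=\{y\in\Omega(x): 0\in F(x,y)+N_{\Omega(x)}(y)\}.\tag{3}$$

We study (3) for an arbitrary $C^1$ mapping $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$.

Optimality conditions for (1) can be read off from the coderivative of $S$. Mordukhovich and Outrata [1] estimated this coderivative from above under calmness assumptions. Zhang, Li and Zhang [2] obtained an equality under further conditions, including nondegeneracy and strict complementarity. Zhang, Wang and Sun ([3], Theorem 3.1) then removed one of the two calmness assumptions of [2]. They verify that assumption by combining the Mordukhovich criterion, a normal cone estimate from [4] and explicit formulas for the coderivative of $N_{\mathcal K}$. The equality itself is then taken from [2], Theorem 3.2. This is the only earlier proof of their theorem that we know.

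In this paper the whole equality is proved directly, without any of those results. Strict complementarity turns the KKT system into a smooth equation, and calmness gives an error bound for that equation. Its normal vectors are therefore exactly the linear combinations of the rows of its Jacobian. Nondegeneracy makes the multiplier a smooth function of $(x,y)$, so that it can be eliminated. The coderivative of $N_{\mathcal K}$ never has to be evaluated explicitly.

The ingredients have known precedents. The projection form of a complementarity condition is classical [5], and Agrawal *et al.* [6] use a projection equation to differentiate unique solutions of cone programs. Hang and Sarabi [7] relate smoothness of proximal mappings to relative interior conditions in much greater generality. Proposition 2.1 below is the smooth equation case of [4], Theorem 4.1, combined with [8], Theorem 6.14. The passage from the KKT set to the graph of $S$ follows a pattern isolated by Benko and Mehlitz ([9], Theorem 3.1). Our contribution is the reduction of the theorem to special cases that take only a few lines each, and we prove these in full.

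Section 2 fixes the notation and treats zero sets of smooth mappings. Section 3 proves the coderivative rule and applies it to (1). It ends with a counterexample to the sufficiency assertion of [3], Theorem 3.2.

## 2 Preliminaries

Norms are Euclidean, $d(a,\Xi)$ is the distance from $a$ to $\Xi$, and $\mathcal J\Phi$ is the Jacobian of $\Phi$. We write $\operatorname{rge}$, $\operatorname{gph}$ and $\operatorname{ri}$ for range, graph and relative interior. The largest subspace contained in the tangent cone $T_{\mathcal K}(z)$ is $\operatorname{lin}T_{\mathcal K}(z)$.

The *regular normal cone* $\widehat N_\Xi(\bar a)$ at $\bar a\in\Xi$ consists of the vectors $v$ such that

$$\langle v,a-\bar a\rangle\le o(\|a-\bar a\|)\quad\text{for }a\in\Xi.$$

The *limiting normal cone* $N_\Xi(\bar a)$ consists of all limits of sequences $v_k\in\widehat N_\Xi(a_k)$ with $a_k\in\Xi$ and $a_k\to\bar a$. Thus $\widehat N_\Xi(\bar a)\subseteq N_\Xi(\bar a)$. For convex sets both are the normal cone of convex analysis. They are taken to be empty at points outside $\Xi$.

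**Definition 2.1** Let $H$ be a set-valued mapping and $(\bar s,\bar a)\in\operatorname{gph}H$.

(a) The *coderivative* of $H$ at this point is given by

$$D^*H(\bar s,\bar a)(a^*):=\{s^*:(s^*,-a^*)\in N_{\operatorname{gph}H}(\bar s,\bar a)\}.$$

(b) $H$ is *calm* at this point if, for some $\kappa>0$, one has $d(a,H(\bar s))\le\kappa\|s-\bar s\|$ for all $(s,a)\in\operatorname{gph}H$ near $(\bar s,\bar a)$.

We recall the elementary geometry of $\mathcal K$. Put $\nu(z):=(-z_0,z_1)$. The cone $N_{\mathcal K}(z)$ equals $\{0\}$ at interior points, $-\mathcal K$ at the origin, and $\mathbb R_+\nu(z)$ at nonzero boundary points. In these three cases $\operatorname{lin}T_{\mathcal K}(z)$ is $\mathbb R^p$, $\{0\}$ and $\nu(z)^\perp$, respectively.

As for any closed convex set, the projection $\Pi$ onto $\mathcal K$ is continuous and satisfies

$$\lambda\in N_{\mathcal K}(z)\iff z=\Pi(z+\lambda).\tag{4}$$

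It follows that $\Pi$ is the identity on $\mathcal K$, vanishes on $-\mathcal K$, and is given elsewhere by

$$\Pi(s)=\frac{s_0+\|s_1\|}{2}\Big(1,\frac{s_1}{\|s_1\|}\Big).$$

In particular, $\Pi$ is $C^1$ on the open set where $|s_0|\ne\|s_1\|$.

The next proposition is proved by the familiar nearest point argument for error bounds. It requires no rank condition.

**Proposition 2.1** *Let $\Phi$ be a continuous mapping between Euclidean spaces, $Z=\Phi^{-1}(0)$ and $\bar a\in Z$. Suppose that, on an open neighborhood $U$ of $\bar a$, $\Phi$ is $C^1$ and $d(a,Z)\le\kappa\|\Phi(a)\|$ for some constant $\kappa$. Then*

$$\widehat N_Z(\bar a)=N_Z(\bar a)=\operatorname{rge}\mathcal J\Phi(\bar a)^T.$$

*Proof* For $a\in Z$, Taylor expansion gives $\mathcal J\Phi(\bar a)(a-\bar a)=o(\|a-\bar a\|)$. Hence $\operatorname{rge}\mathcal J\Phi(\bar a)^T\subseteq\widehat N_Z(\bar a)\subseteq N_Z(\bar a)$.

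Now take $a\in Z\cap U$, $v\in\widehat N_Z(a)$ and any vector $h$. For small $t>0$, let $a_t$ be a point of $Z$ nearest to $a+th$. Then $\|a_t-a\|\le2t\|h\|$, so

$$t\langle v,h\rangle=\langle v,a_t-a\rangle+\langle v,a+th-a_t\rangle\le o(t)+\kappa\|v\|\,\|\Phi(a+th)\|.$$

Dividing by $t$ and letting $t\downarrow0$ yields

$$\langle v,h\rangle\le\kappa\|v\|\,\|\mathcal J\Phi(a)h\|.$$

Since $\mathcal J\Phi$ is continuous, this inequality passes to the limit and holds for $a=\bar a$ and every $v\in N_Z(\bar a)$. Each such $v$ therefore lies in $(\ker\mathcal J\Phi(\bar a))^\perp=\operatorname{rge}\mathcal J\Phi(\bar a)^T$. $\square$

## 3 Main results

Write $\xi=(x,y)$ and

$$G(\xi):=A(x)y+b,\qquad \mathcal L(\xi,\lambda):=F(\xi)+A(x)^T\lambda.$$

For $(\gamma,q)\in\mathbb R^m\times\mathbb R^{2p}$, the perturbed KKT system has the solution set

$$P(\gamma,q):=\{(\xi,\lambda):\mathcal L(\xi,\lambda)+\gamma=0,\ (G(\xi),\lambda)+q\in\operatorname{gph}N_{\mathcal K}\}.$$

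Put $\Gamma:=P(0,0)$. We call $\lambda$ a *multiplier* at $\xi$ if $(\xi,\lambda)\in\Gamma$.

The *Slater constraint qualification* (SCQ) holds at $x$ if $A(x)y'+b\in\operatorname{int}\mathcal K$ for some $y'$. In that case the chain rule of convex analysis ([10], Theorem 23.9) gives

$$N_{\Omega(x)}(y)=A(x)^TN_{\mathcal K}(A(x)y+b)\quad\text{for all }y\in\Omega(x).$$

If SCQ holds at $\bar x$, it holds at all nearby $x$. For such $x$, therefore,

$$\xi\in\operatorname{gph}S\iff\text{there is a multiplier at }\xi.\tag{5}$$

**Definition 3.1** Let $\bar\xi=(\bar x,\bar y)\in\operatorname{gph}S$ and $\bar z:=G(\bar\xi)$.

(a) The *constraint nondegeneracy condition* (CNC) at $\bar\xi$ is $A(\bar x)\mathbb R^m+\operatorname{lin}T_{\mathcal K}(\bar z)=\mathbb R^p$.

(b) *Strict complementarity* (SC) at $\bar\xi$ means that every multiplier at $\bar\xi$ belongs to $\operatorname{ri}N_{\mathcal K}(\bar z)$.

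For $\bar z$ on the boundary of $\mathcal K$, formula (6) below is [3], Theorem 3.1. The proof also covers interior points, where CNC and SC are automatic.

**Theorem 3.1** *Let $F$ and $A$ be $C^1$, and let $\bar\xi=(\bar x,\bar y)\in\operatorname{gph}S$. Suppose that:*

(a) *SCQ holds at $\bar x$, and $P$ is calm at $(0,0,\bar\xi,\bar\lambda)$ for a multiplier $\bar\lambda$ at $\bar\xi$;*

(b) *CNC and SC hold at $\bar\xi$.*

*Then $\bar\lambda$ is the only multiplier at $\bar\xi$, one has $\widehat N_{\operatorname{gph}S}(\bar\xi)=N_{\operatorname{gph}S}(\bar\xi)$, and for every $y^*\in\mathbb R^m$,*

$$\begin{aligned}D^*S(\bar x,\bar y)(y^*)=\big\{&\mathcal J_x\mathcal L(\bar\xi,\bar\lambda)^Tu+\mathcal J_xG(\bar\xi)^Tw:\\&0=y^*+\mathcal J_y\mathcal L(\bar\xi,\bar\lambda)^Tu+A(\bar x)^Tw,\\&u\in\mathbb R^m,\ w\in D^*N_{\mathcal K}(\bar z,\bar\lambda)(A(\bar x)u)\big\}.\end{aligned}\tag{6}$$

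*Proof* *Step 1: the normals to $\Gamma$.* Define

$$\theta(z,\lambda):=z-\Pi(z+\lambda),\qquad\Phi(\xi,\lambda):=\big(\mathcal L(\xi,\lambda),\ \theta(G(\xi),\lambda)\big).$$

By (4), their zero sets are $\operatorname{gph}N_{\mathcal K}$ and $\Gamma$. We check that Proposition 2.1 applies to both mappings.

The point $s:=\bar z+\bar\lambda$ satisfies $|s_0|\ne\|s_1\|$. Indeed, if $\bar z\in\operatorname{int}\mathcal K$, then $s=\bar z$. If $\bar z=0$, SC gives $s\in-\operatorname{int}\mathcal K$. Otherwise SC gives $\bar\lambda=t\nu(\bar z)$ with $t>0$, and $|s_0|=|1-t|\bar z_0<(1+t)\bar z_0=\|s_1\|$. Thus $\theta$ is $C^1$ near $(\bar z,\bar\lambda)$, and $\Phi$ is $C^1$ near $(\bar\xi,\bar\lambda)$.

For any $(z,\lambda)$, with $\theta=\theta(z,\lambda)$, relation (4) gives

$$(z,\lambda)+(-\theta,\theta)=\big(\Pi(z+\lambda),\ z+\lambda-\Pi(z+\lambda)\big)\in\operatorname{gph}N_{\mathcal K}.$$

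So $d((z,\lambda),\operatorname{gph}N_{\mathcal K})\le\sqrt2\|\theta\|$. With $z=G(\xi)$, the same identity shows that $(\xi,\lambda)\in P(\gamma,q)$ for $\gamma=-\mathcal L(\xi,\lambda)$ and $q=(-\theta,\theta)$. This perturbation has norm at most $\sqrt2\|\Phi(\xi,\lambda)\|$, which tends to zero as $(\xi,\lambda)\to(\bar\xi,\bar\lambda)$. Calmness therefore gives

$$d((\xi,\lambda),\Gamma)\le\sqrt2\,\kappa\|\Phi(\xi,\lambda)\|\quad\text{near }(\bar\xi,\bar\lambda).$$

By Proposition 2.1,

$$N_{\operatorname{gph}N_{\mathcal K}}(\bar z,\bar\lambda)=\operatorname{rge}\mathcal J\theta(\bar z,\bar\lambda)^T,\qquad \widehat N_\Gamma(\bar\xi,\bar\lambda)=N_\Gamma(\bar\xi,\bar\lambda)=\operatorname{rge}\mathcal J\Phi(\bar\xi,\bar\lambda)^T.$$

Applying the ordinary chain rule to $\Phi$, we see that both normal cones to $\Gamma$ consist of the vectors

$$\big(\mathcal J_\xi\mathcal L(\bar\xi,\bar\lambda)^Tu+\mathcal JG(\bar\xi)^Tw,\ \ A(\bar x)u+w'\big),\qquad u\in\mathbb R^m,\ (w,w')\in N_{\operatorname{gph}N_{\mathcal K}}(\bar z,\bar\lambda).\tag{7}$$

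*Step 2: elimination of the multiplier.* We first find a $C^1$ function $\ell$ such that, for $\xi$ near $\bar\xi$, the only possible multiplier at $\xi$ is $\ell(\xi)$. If $\bar z\in\operatorname{int}\mathcal K$, take $\ell=0$. Otherwise let $E(\xi)$ be the identity matrix when $\bar z=0$, and the single column $\nu(G(\xi))$ when $\bar z\ne0$.

In both cases $N_{\mathcal K}(G(\xi))\subseteq\operatorname{rge}E(\xi)$ near $\bar\xi$. Moreover, CNC says that $C(\xi):=A(x)^TE(\xi)$ has independent columns at $\bar\xi$, and hence nearby. A multiplier has the form $E\mu$ with $F+C\mu=0$, so it must equal

$$\ell:=-E(C^TC)^{-1}C^TF.$$

In particular $\bar\lambda=\ell(\bar\xi)$ is unique. By (5), $(\xi,\ell(\xi))\in\Gamma$ for all $\xi\in\operatorname{gph}S$ near $\bar\xi$.

We claim that

$$v\in N_{\operatorname{gph}S}(\bar\xi)\ \Longrightarrow\ (v,0)\in N_\Gamma(\bar\xi,\bar\lambda)\ \Longrightarrow\ v\in\widehat N_{\operatorname{gph}S}(\bar\xi).\tag{8}$$

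For the first implication, take $\xi_k\to\bar\xi$ and $v_k\to v$ with $v_k\in\widehat N_{\operatorname{gph}S}(\xi_k)$. Since points of $\Gamma$ project into $\operatorname{gph}S$, the definition gives $(v_k,0)\in\widehat N_\Gamma(\xi_k,\ell(\xi_k))$ for large $k$. Now let $k\to\infty$.

For the second, $(v,0)$ is a regular normal to $\Gamma$ by Step 1. Since $\ell$ is $C^1$, for $\xi\in\operatorname{gph}S$ we get

$$\langle v,\xi-\bar\xi\rangle\le o\big(\|\xi-\bar\xi\|+\|\ell(\xi)-\ell(\bar\xi)\|\big)=o(\|\xi-\bar\xi\|).$$

As $\widehat N\subseteq N$, the three statements in (8) are equivalent. The second component of (7) vanishes exactly when $w'=-A(\bar x)u$. Hence

$$\begin{aligned}\widehat N_{\operatorname{gph}S}(\bar\xi)=N_{\operatorname{gph}S}(\bar\xi)=\big\{&\mathcal J_\xi\mathcal L(\bar\xi,\bar\lambda)^Tu+\mathcal JG(\bar\xi)^Tw:\\&u\in\mathbb R^m,\ w\in D^*N_{\mathcal K}(\bar z,\bar\lambda)(A(\bar x)u)\big\}.\end{aligned}\tag{9}$$

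Writing these vectors as $(x^*,-y^*)$ and using $\mathcal J_yG(\bar\xi)=A(\bar x)$ gives (6). $\square$

**Remark 3.1** Once a multiplier $\bar\lambda$ exists, SC as defined here and in [3] already implies CNC and SCQ. To see this, put $N=N_{\mathcal K}(\bar z)$. CNC says that $A(\bar x)^T$ is injective on $\operatorname{span}N$. Suppose it annihilates a nonzero $\eta\in\operatorname{span}N$. Since $N$ is closed and contains no line, $\bar\lambda+\mathbb R\eta$ meets $N\setminus\operatorname{ri}N$. This produces a multiplier violating SC.

If SCQ fails, separating $\bar z+A(\bar x)\mathbb R^m$ from $\operatorname{int}\mathcal K$ gives a nonzero $\eta\in N$ with $A(\bar x)^T\eta=0$, contrary to CNC.

We now return to the bilevel program. The necessity statement below contains the 'only if' part of [3], Theorem 3.2, without its assumptions that $f$ is convex and $\nabla_y\psi$ is linear.

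**Theorem 3.2** *Let the assumptions of Theorem 3.1 hold with $F=\nabla_y\psi$. If $\bar\xi$ is a local minimizer of (1), then there are $u\in\mathbb R^m$ and $w\in\mathbb R^p$ with*

$$0=\nabla f(\bar\xi)+\mathcal J_\xi\mathcal L(\bar\xi,\bar\lambda)^Tu+\mathcal JG(\bar\xi)^Tw,\qquad w\in D^*N_{\mathcal K}(\bar z,\bar\lambda)(A(\bar x)u).\tag{10}$$

*The converse holds if, in addition, $f$ is convex and $U\cap\operatorname{gph}S$ is convex for some neighborhood $U$ of $\bar\xi$.*

*Proof* By (9), system (10) is solvable exactly when $-\nabla f(\bar\xi)\in\widehat N_{\operatorname{gph}S}(\bar\xi)$. At a local minimizer this inclusion follows from Taylor expansion of $f$. Conversely, under the two convexity assumptions, the inclusion gives

$$f(\xi)-f(\bar\xi)\ge\langle\nabla f(\bar\xi),\xi-\bar\xi\rangle\ge0\quad\text{for all }\xi\in U\cap\operatorname{gph}S.\qquad\square$$

In [3], Theorem 3.2, the converse is asserted for convex $f$ and linear $\nabla_y\psi$, with no convexity assumption on $\operatorname{gph}S$. It is inferred there from the equality of the regular and limiting normal cones. The following example shows that this assertion is false.

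**Example 3.1** Let $n=m=1$, $p=2$, and

$$f(x,y)=-x-y,\qquad\psi(x,y)=\tfrac12y^2,\qquad A(x)=\begin{pmatrix}1+x\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$

Both $f$ and $\psi$ are convex, and $\nabla_y\psi=y$ is linear. The lower level constraint is $(1+x)y\ge1$, so $S(x)=\{1/(1+x)\}$ for $x>-1$.

Take $\bar\xi=(0,1)$. Then $\bar z=(1,1)$ and the only multiplier is $\bar\lambda=(-1,1)=\nu(\bar z)$, so SC holds. CNC holds because $A(0)^T\nu(\bar z)=-1\neq0$, and SCQ holds with $y'=2$.

Near $(\bar z,\bar\lambda)$, the set $\operatorname{gph}N_{\mathcal K}$ coincides with the subspace

$$V=\{(z,\lambda):z_0=z_1,\ \lambda_0+\lambda_1=0\}.$$

Consequently, near $(0,0,\bar\xi,\bar\lambda)$, the graph of $P$ is described by

$$y=\frac{1+q_2-q_1}{1+x},\qquad\lambda_0=-\frac{y+\gamma}{1+x},\qquad\lambda_1=-\lambda_0-q_3-q_4.$$

Thus $(y,\lambda)$ is a smooth function of $(x,\gamma,q)$. Keeping $x$ fixed and replacing $(\gamma,q)$ by zero gives a point of $\Gamma$ at distance $O(\|(\gamma,q)\|)$. So $P$ is calm, and all assumptions of Theorem 3.1 hold.

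Now let $u=0$ and $w=(1,-1)$. Then $(w,0)\perp V$ and $\mathcal JG(\bar\xi)^Tw=(1,1)=-\nabla f(\bar\xi)$, so (10) is satisfied. However,

$$f\Big(x,\frac1{1+x}\Big)=-1-\frac{x^2}{1+x}<-1=f(\bar\xi)\quad\text{for }x>-1,\ x\ne0.$$

Hence $\bar\xi$ is a strict local maximizer of $f$ on $\operatorname{gph}S$, and it is not a local solution of (1).

## 4 Conclusion

Under the assumptions of [3], Theorem 3.1, the KKT system is locally a smooth equation with an error bound, and its multiplier depends smoothly on $(x,y)$. These two facts give the exact coderivative rule without coderivative calculus. The resulting condition (10) is necessary for local optimality in the bilevel program. Its sufficiency needs further assumptions, such as convexity of $f$ together with local convexity of $\operatorname{gph}S$.
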